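# Refine Your Reference: Self-Consistent Robust Classification at the Rate of Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive distributionally robust optimization (DRO), the model determines the transport cost and the filter that define its own uncertainty set. Training seeks a *self-consistent* model, one that is stationary for the set it induces. We study how much data this requires.

Suppose the data distribution is within relative entropy $\kappa$ of the reference measure, as it is whenever it belongs to a Sinkhorn ball of radius $\kappa\epsilon$. We show that $\tilde O(\kappa/\alpha^2)$ samples suffice for population residual $\alpha$. The bound does not depend on the dimension, on smoothness, or on the strength of the feedback, and its dependence on $\alpha$ is optimal up to logarithms. In particular, a self-consistent $K$-class model for any training set can be computed from its inputs and $\tilde O(\log K/\alpha^2)$ of its labels.

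Without coverage, the minimax sample complexity under gradient variance $\sigma^2$ is $\Theta(\sigma^2 d\log(LR/\alpha)/\alpha^2)$, even if the cost depends on only one of the $d$ parameters.

## 1 Introduction

DRO trains a model against the worst distribution in an uncertainty set. Sinkhorn DRO [19] builds this set from a transport cost $C\ge0$ and a reference probability measure $\nu$:

$$\mathcal U(P_0,\delta)=\Big\{Q:\ \inf_{\gamma\in\Pi(P_0,Q)}\mathbb E_\gamma C+\epsilon\,\mathrm{KL}(\gamma\,\|\,P_0\otimes\nu)\le\delta\Big\}.\tag{1}$$

Here $\Pi(P_0,Q)$ is the set of couplings. Good choices of $C$ and $\nu$ are rarely known in advance. Huang, Li and Ding [13] therefore let the current model supply the cost and filter the reference. Their goal is a model whose gradient vanishes under its own worst-case distribution.

Their Theorem 3.2 asserts that $\tilde O(\alpha^{-4})$ samples reach gradient norm $\alpha$. Its proof is incomplete: inequality (102) there contains a drift term proportional to the step size, which does not vanish after division by the sum of the step sizes. The underlying difficulty is that the training field need not be a gradient, so there is no objective to descend. One can instead solve the empirical equations and appeal to uniform convergence, but that takes more samples than there are parameters. This leaves the following question.

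*When can a model choose its own uncertainty set without paying for that choice in data?*

We show that the reference measure decides the answer. Our contributions are as follows.

- **A covering reference gives the rate of mean estimation.** If $\mathrm{KL}(P\|\nu)\le\kappa$, then $\tilde O(\kappa/\alpha^2)$ samples from $P$ suffice (Theorem 3.3). The cost and filter may depend arbitrarily on the model. They may also be redesigned $T$ times after inspecting earlier models, at a cost logarithmic in $T$.
- **Few labels suffice.** In classification, the unlabeled inputs supply such a reference (Corollary 3.4).
- **Without coverage, one scalar of feedback costs as much as uniform convergence.** We determine the minimax rate under bounded variance, including its logarithm (Theorem 4.1 and Corollary 4.2).

These results concern data rather than computation. Our algorithm calls a solver on fully known distributions, and our lower bound allows unlimited computation.

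### 1.1 Other Related Works

Generalization bounds for regularized transport DRO [3, 5, 16] concern a fixed cost and depend on the complexity of the loss class. Self-consistency is a first-order form of performative stability. For nonconvex losses, Li and Wai [17] obtain convergence up to a bias. Computing stable points is PPAD-hard [1], while stable *mixtures* can be found by online learning [7].

The closest techniques come from adaptive data analysis. We use the multiplicative refinement of a synthetic distribution from Hardt and Rothblum [9], which also underlies multicalibration [10], and the description-length argument of Dwork et al. [6]. Testing each refinement on fresh data costs $\tilde O(\kappa/\alpha^4)$ samples. Differential privacy gives $\tilde O(\sqrt\kappa/\alpha^3)$, where $\kappa$ is the logarithm of the domain size [4]. Lyu and Talwar [18] show that this rate is optimal for mechanisms that are accurate on the sample as well as on the population.

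Our answers need not be close to the pooled sample mean. To our knowledge, the cascade that exploits this freedom to reach the exponent 2 is new. Its predictor uses the mixture of learning rates of Koolen and van Erven [15]. The reduction of Euclidean means to scalar queries follows the idea of Feldman, Guzmán and Vempala [8].

Our lower bound hides a zero at the end of a long tube, as in Hirsch, Papadimitriou and Vavasis [11]. It also makes informative samples rare, as in Arjevani et al. [2]. Those arguments bound local queries, whereas our estimator sees each sampled function everywhere.

## 2 Preliminaries

Let $P$ be the unknown distribution on the example space $\Xi$, and write $\mu f=\int f\,d\mu$. Norms are Euclidean, and all maps are assumed measurable.

### 2.1 Adaptive Sinkhorn DRO

The model $\theta\in\mathbb R^d$ has loss $\ell_0(\theta)+\ell(\theta,q)$, where $\ell_0$ is a regularizer. It induces a cost $C_\theta$ with values in $[0,\infty]$ and a filtered reference $\nu_\theta$. For a multiplier $\lambda>0$, the worst case moves an example $p$ according to the kernel [19]

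$$\gamma_\theta(dq\mid p)\ \propto\ \exp\Big(\frac{\ell(\theta,q)-\lambda C_\theta(p,q)}{\lambda\epsilon}\Big)\nu_\theta(dq).$$

Define

$$g(\theta;p)=\int\nabla_\theta\ell(\theta,q)\,\gamma_\theta(dq\mid p),\qquad V_\mu(\theta)=\nabla\ell_0(\theta)+\mu\,g(\theta;\cdot).$$

**Definition 1.** A model is *$\alpha$-self-consistent* for $P$ if $\|V_P(\theta)\|\le\alpha$.

This is the stationarity criterion of [13]. If the filter uses a threshold defined by a data average, we append the threshold to $\theta$ and its defining equation to $V_\mu$. Our upper bound applies to any bounded $g$, so it covers this case too.

**Assumption 1.** $\|g(\theta;p)\|\le G$ for all $\theta$ and $p$.

A *solver* is any map $\mu\mapsto\theta(\mu)$. It is *exact* if $V_\mu(\theta(\mu))=0$. By Brouwer's theorem, such a zero exists if $V_\mu$ is continuous and $\langle V_\mu(\theta),\theta\rangle\ge0$ on a sphere about the origin. Under Assumption 1, any positive weight decay ensures the second condition.

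### 2.2 Coverage

**Assumption 2.** The reference $\nu$ is fixed before the samples are drawn, and $\mathrm{KL}(P\|\nu)\le\kappa$ for a known $\kappa\ge1$.

**The role of $\nu$.** The usual justification for DRO is that the uncertainty set contains the true distribution. For the set (1), this premise implies the entropy bound in Assumption 2. Indeed, $C\ge0$, and passing to the second marginal decreases relative entropy. Hence, for any center $P_0$,

$$P\in\mathcal U(P_0,\delta)\quad\Longrightarrow\quad\mathrm{KL}(P\|\nu)\le\delta/\epsilon.$$

## 3 Our Method: Cascaded Refinement

**High-level idea.** We train on a refined reference $\hat\nu$. The data are used only to test whether $\hat\nu$ and $P$ agree on the resulting gradient, and each disagreement refines $\hat\nu$.

Repeated testing overfits the first fold of data. A second fold detects this, and we learn a correction for the difference between the two folds. A third fold corrects the second, and so on. We prove that the budget of corrections can be halved at each level, so logarithmically many folds suffice.

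Dividing $g$ and $\alpha$ by $G$, we assume $G=1$ when describing and analyzing the method.

### 3.1 Probing the Gradient

For a direction $u$, define the *probe*

$$f_{\theta,u}(p)=\|g(\theta;p)\|\operatorname{sign}\langle u,g(\theta;p)\rangle\in[-1,1].$$

**Lemma 3.1.** *If $\|(P-\mu)g(\theta;\cdot)\|>\alpha$ and $u$ is standard Gaussian, then $|(P-\mu)f_{\theta,u}|>\alpha/2$ with probability at least $\alpha^2/11$.*

### 3.2 Correcting Sampling Error through the Reference

A *corrector with budget $m$* stores a function $F$ and a counter $i$, both initially zero. Given $f:\Xi\to[-1,1]$, it predicts

$$\pi(f)=\frac{\mathbb E\big[\tanh(\eta)\,f(p)\,e^{\eta F(p)-i\eta^2/2}\big]}{\mathbb E\big[e^{\eta F(p)-i\eta^2/2}\big]},\qquad(p,\eta)\sim\nu\otimes\mathcal N(0,1/m).$$

An *update with sign $\xi\in\{\pm1\}$* sets $F\leftarrow F+\xi f$ and $i\leftarrow i+1$. A corrector never reads the samples. Define

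$$\Lambda_m(F)=\log\int e^{F^2/(4m)}\,d\nu\ \ge0.$$

**Lemma 3.2.** *Suppose a corrector receives $m$ updates $(f_i,\xi_i)$, and let $\pi^{(i)}$ be its prediction rule just before update $i$. Then its final function $F$ satisfies*

$$\sum_{i=1}^m\xi_i\,\pi^{(i)}(f_i)\ge\Lambda_m(F)-1.$$

### 3.3 Our Overall Algorithm

We allow $T$ stages. In each stage a user supplies a loss, cost, filter and solver, with $g$ satisfying Assumption 1. These choices may depend arbitrarily on earlier outputs, but the user has no other access to the samples. A single DRO problem is the case $T=1$.

For failure probability $\beta$, set

$$J=\Big\lceil\log_2\frac{128\kappa}{\alpha^2}\Big\rceil,\qquad m_j=2^{J-j}\ \ (0\le j\le J),\qquad\tau=\frac{\alpha}{8(J+1)},\qquad c_j=\frac{m_j\tau}{28\kappa},$$

$$H=\Big\lceil\frac{11}{\alpha^2}\log\frac{4(2m_0+T)}{\beta}\Big\rceil,\qquad k=(2m_0+T)H,$$

$$\Gamma=4\log(2k+1)+\log\frac{8(J+1)}{\beta},\qquad n_0=\Big\lceil\frac{448\,\kappa\Gamma}{\tau^2}\Big\rceil.$$

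**Algorithm 1 (Cascaded Refinement).** Draw independent folds $S_1,\dots,S_{J+1}$ of $n_0$ samples each, with empirical measures $P_1,\dots,P_{J+1}$. Set $\hat\nu=\nu$. For $1\le j\le J$, create a corrector $\pi_j$ with budget $m_j$. This state is kept across stages. In each stage, repeat the following round.

1. Set $\theta=\theta(\hat\nu)$. Draw a standard Gaussian $u$ and put $f=f_{\theta,u}$.
2. Compute
$$e_j=(P_{j+1}-P_j)f-c_j\pi_j(f)\quad(1\le j\le J),\qquad e_0=P_1f+\sum_{j=1}^Jc_j\pi_j(f)-\hat\nu f.$$
3. Each level $j\ge1$ with $|e_j|>\tau$ *fires*: its corrector is updated with $f$ and $\operatorname{sign}(e_j)$.
4. If none of these levels fired and $|e_0|>\alpha/4$, level 0 *fires*: multiply $\hat\nu$ by $\exp(\frac\alpha8\operatorname{sign}(e_0)f)$ and normalize.
5. If some level $j\ge0$ has now fired $m_j$ times in total, abort. Otherwise, if the last $H$ rounds of this stage had no firing, output $(\theta,\hat\nu)$ and end the stage.

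**Theorem 3.3 (Main theorem).** *Suppose Assumptions 1 and 2 hold, $0<\alpha\le G/2$ and $0<\beta\le1/2$. Algorithm 1 uses*

$$O\Big(\frac{\kappa G^2}{\alpha^2}\,\log^3\frac{\kappa G}{\alpha}\,\log\frac{\kappa GT}{\alpha\beta}\Big)$$

*samples and $T+O(\kappa G^2/\alpha^2)$ distinct solver calls. With probability at least $1-\beta$, it completes all $T$ stages, and every output satisfies*

$$\|V_P(\theta)-V_{\hat\nu}(\theta)\|\le\alpha.$$

*With exact solvers, every output is $\alpha$-self-consistent for $P$.*

The proof handles two difficulties: **(i)** errors could compound along the cascade, and **(ii)** the probes depend on every fold.

For **(i)**, the discrepancies telescope:

$$\sum_{j=0}^Je_j=(P_{J+1}-\hat\nu)f.\tag{2}$$

For **(ii)**, the whole run can be reconstructed from the first $j-1$ folds and the firings of levels $j-1,\dots,J$. There are fewer than $4m_j$ such firings. A union bound over them shows that level $j$ cannot exhaust its budget.

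**Corollary 3.4 (Few labels).** *Let $P_{\rm tr}$ be the empirical distribution of any training set with $K\ge2$ classes. Suppose Assumption 1 holds and an exact solver is given. With probability at least $1-\beta$, a model that is $\alpha$-self-consistent for $P_{\rm tr}$ can be computed from the inputs and $\tilde O(G^2\log K/\alpha^2)$ randomly chosen labels. The hidden logarithms involve neither $d$ nor the size of the training set.*

*Proof.* Identify an example with its index and label, and let $\nu$ be uniform on all such pairs. Then $\mathrm{KL}(P_{\rm tr}\|\nu)=\log K$, and one sample from $P_{\rm tr}$ costs one label. The algorithm sees $\nu_\theta$ only through $g$, so this $\nu$ need not be the reference inside the DRO problem. ∎

*Remark 1 (Optimality in $\alpha$).* Take $\Xi=\{\pm1\}$ with uniform $\nu$, infinite cost off the diagonal, $\ell_0=\theta^2/2$ and $\ell=-G\theta q$. Every $P$ satisfies Assumption 2 with $\kappa=1$, and $V_P(\theta)=\theta-G\,\mathbb E_Pq$. This is Bernoulli mean estimation, which requires $\Omega(G^2/\alpha^2)$ samples.

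## 4 The Price of an Uninformative Reference

We now drop Assumption 2. The estimator knows the loss and the cost, and only $P$ is unknown.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge10$, $LR\ge C\alpha$ and $0<\rho\le1$. There is an adaptive Sinkhorn problem with finite $\Xi$, a uniform unfiltered reference, smooth losses, and a cost that depends only on the first coordinate of $\theta$. It has a finite family $\mathcal P$ of distributions such that:*

1. *$V_P$ is $L$-Lipschitz for $P\in\mathcal P$, and $\langle V_\mu(\theta),\theta\rangle\ge0$ for all $\mu$ and $\|\theta\|\ge R$.*
2. *$\|\nabla_\theta\ell\|\le C\alpha/\rho$, and $\mathbb E_P\|g(\theta;p)\|^2\le C\alpha^2/\rho$ for $P\in\mathcal P$.*
3. *Under a suitable prior on $\mathcal P$, any estimator using $n$ samples returns an $\alpha$-self-consistent model with probability at most*
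$$\exp\big(Cn\rho-c\,d\log(LR/\alpha)\big).$$

**Corollary 4.2 (Minimax rate).** *Consider the problems for which $V_P$ is $L$-Lipschitz and has a zero of norm at most $R$, and $g(\theta;p)$ has variance at most $\sigma^2$ for each $\theta$. If $d\ge10$ and $\min(\sigma,LR)\ge C\alpha$, the minimax sample complexity at success probability $2/3$ is*

$$\Theta\Big(\frac{\sigma^2d}{\alpha^2}\log\frac{LR}{\alpha}\Big).$$

*The rate is unchanged if the cost may depend on only one parameter.*

With a fixed cost and reference, $V_P$ is a gradient, and stochastic gradient descent has a dimension-free guarantee (see [2]). One parameter of feedback removes this possibility for every algorithm.

Under Assumption 1 with $G\ge C\alpha$, taking $\rho=C\alpha/G$ gives the lower bound $\Omega((Gd/\alpha)\log(LR/\alpha))$. So Assumption 2 cannot be removed from Theorem 3.3. Our instance does not use the particular kernel cost of [13]. It shows that smoothness of the loss and of the feedback cannot by themselves give a dimension-free guarantee.

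## 5 Conclusion

A reference that covers the data makes self-consistency about as cheap as estimating one mean. Without it, even scalar feedback requires as many samples as uniform convergence.

Several limitations remain. Self-consistency does not imply small robust excess risk, and an exact solver may be expensive. We do not determine the optimal dependence on $\kappa$, and the rate $\sqrt\kappa/\alpha^3$ is smaller than ours when $\kappa\gg\alpha^{-2}$. Without coverage and with almost surely bounded gradients, a gap between $d/\alpha$ and $d/\alpha^2$ also remains.

## A Analysis of Cascaded Refinement

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Put $X=(P-\mu)f_{\theta,u}$ and $v=(P-\mu)g(\theta;\cdot)$. For every vector $w$,

$$\mathbb E\big[u\,\|w\|\operatorname{sign}\langle u,w\rangle\big]=\sqrt{2/\pi}\,w.$$

Hence $\mathbb E[uX]=\sqrt{2/\pi}\,v$. Taking the inner product with $v/\|v\|$ and applying Cauchy–Schwarz gives $\mathbb EX^2\ge2\alpha^2/\pi$. Since $|X|\le2$, also $\mathbb EX^2\le\alpha^2/4+4\Pr(|X|>\alpha/2)$. Finally, $(2/\pi-1/4)/4>1/11$. ∎

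*Proof of Lemma 3.2.* Let $W_i$ be the denominator of the prediction after $i$ updates. For $|x|\le1$, convexity gives

$$e^{\eta x}\le\cosh\eta\,(1+x\tanh\eta)\le e^{\eta^2/2}(1+x\tanh\eta).$$

Thus $W_i\le W_{i-1}(1+\xi_i\pi^{(i)}(f_i))$. As $W_0=1$, we get $\log W_m\le\sum_i\xi_i\pi^{(i)}(f_i)$. Integrating out $\eta$ gives $W_m=2^{-1/2}e^{\Lambda_m(F)}$. ∎

### A.2 Sampling Error Measured through the Reference

The next lemma bounds sampling error by the same quantity $\Lambda_m(F)$ that a corrector collects.

Let $h=\max(0,\log\frac{dP}{d\nu})$. Since $-x\log x\le1/e$, we have $Ph\le\kappa+1/e\le2\kappa$. Call fold $j$ *regular* if

$$P_j\min(h,\,32\kappa/\tau)\le4\kappa.$$

By the multiplicative Chernoff bound, a fold is irregular with probability at most $e^{-n_0\tau/48}\le e^{-\Gamma}$.

**Lemma A.1.** *Fix $F:\Xi\to[-m,m]$ and $0<b\le n_0$. With probability at least $1-2e^{-b}$, either one of the folds $j,j+1$ is irregular, or*

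$$(P_{j+1}-P_j)F\le\frac{m\tau}4+\sqrt{\frac{32\,bm\,(\Lambda_m(F)+6\kappa)}{n_0}}.\tag{3}$$

*Proof.* Let $A=\{h\le32\kappa/\tau\}$. A regular fold has $P_j(A^c)\le\tau/8$ and $P_j(h\mathbf 1_A)\le4\kappa$. So $A^c$ contributes at most $m\tau/4$ to the left side of (3).

Pair the samples of the two folds, and let $D_i$ be the difference of $F\mathbf 1_A$ within pair $i$. These variables are independent and symmetric. Conditionally on their absolute values, Hoeffding's inequality gives $\sum_iD_i\le(2b\sum_iD_i^2)^{1/2}$ with probability at least $1-e^{-b}$. On that event,

$$(P_{j+1}-P_j)(F\mathbf 1_A)\le\sqrt{\frac{4b}{n_0}(P_j+P_{j+1})(F^2\mathbf 1_A)}.\tag{4}$$

Now put $\zeta=F^2/(4m)-\Lambda_m(F)-h$. Since $e^{-h}dP\le d\nu$, we have $Pe^\zeta\le1$, and hence $Pe^{\zeta_+}\le2$. By the exponential Markov inequality, with probability at least $1-e^{-b}$,

$$(P_j+P_{j+1})\zeta_+\le2\log2+b/n_0\le3.$$

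For regular folds this implies

$$(P_j+P_{j+1})(F^2\mathbf 1_A)\le4m\big(2\Lambda_m(F)+8\kappa+3\big)\le8m\big(\Lambda_m(F)+6\kappa\big).$$

Substituting into (4) proves (3). ∎

### A.3 Proof of Theorem 3.3

The sample count is $(J+1)n_0$, which has the stated order. A new solver call is needed only when a stage begins or level 0 fires.

Divide the run into *segments*, each ending at a round with a firing or an output. Within a segment, $\hat\nu$, $\theta$ and $g$ are fixed. The abort rule allows fewer than $2m_0$ firings, and a segment has at most $H$ rounds. So there are at most $2m_0+T$ segments and $k$ rounds.

**Step 1: Replaying the run.** Condition on the $k$ Gaussian directions and on any randomness of the user and solvers. These are independent of the folds.

The *record* of level $i$ is the vector in $\{0,\pm1\}^k$ giving the rounds and signs of its firings. It has at most $m_i$ nonzero entries, so it takes at most $(2k+1)^{m_i}$ values.

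Fix $1\le j\le J+1$. Given $S_1,\dots,S_{j-1}$ and candidate records for levels $j-1,\dots,J$, define a *replay*. In it, those levels fire as their records say, and lower levels use the tests of Algorithm 1.

The replay needs no other data. A test at level $1\le i\le j-2$ reads only $S_i$ and $S_{i+1}$. The test at level 0 is needed only if $j\ge2$, and it reads only $S_1$. The correctors read no fold. By induction on rounds, the replay with the true records reproduces the true run.

**Step 2: Four good events.** Each of the following fails with probability at most $\beta/4$.

(a) *All folds are regular.* The failure probability is at most $(J+1)e^{-\Gamma}$.

(b) *For each $1\le j\le J$, the final function $F_j$ of corrector $j$ satisfies the conclusion of Lemma A.1 with $m=m_j$ and $b=m_j\Gamma$.*

The lemma applies because $m_j\le m_1<128\kappa/\alpha^2$ gives $b\le n_0$. Condition on $S_1,\dots,S_{j-1}$. Since $\sum_{i\ge j-1}m_i<4m_j$, there are at most $(2k+1)^{4m_j}$ replays. Each yields a candidate for $F_j$ that does not depend on $S_j$ or $S_{j+1}$. The failure probability at level $j$ is therefore at most

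$$2(2k+1)^{4m_j}e^{-m_j\Gamma}\le\frac{\beta}{4(J+1)}.$$

(c) *Every probe $f$ in the run satisfies $|(P_{J+1}-P)f|\le\tau$.*

Given $S_1,\dots,S_J$, there are at most $2k+1$ replays, because $m_J=1$. Hoeffding's inequality bounds the failure probability by $2k(2k+1)e^{-n_0\tau^2/2}\le\beta/4$.

(d) *Whenever a segment starts with $\|(P-\hat\nu)g(\theta;\cdot)\|>\alpha$, one of the next $H$ directions satisfies $|(P-\hat\nu)f_{\theta,u}|>\alpha/2$.*

Here we do not condition on the directions. Future directions are independent of the past, so Lemma 3.1 bounds the failure probability by $(2m_0+T)e^{-H\alpha^2/11}\le\beta/4$.

Assume from now on that (a)–(d) hold.

**Step 3: No corrector exhausts its budget.** Suppose level $j\ge1$ fires $m=m_j$ times, and put $\Lambda=\Lambda_m(F_j)$. Sum the inequalities $|e_j|>\tau$ over its firings. Lemma 3.2, inequality (3) and the AM–GM inequality give

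$$\begin{aligned}
m\tau&<(P_{j+1}-P_j)F_j-c_j(\Lambda-1)\\
&\le\frac{m\tau}4+c_j(\Lambda+6\kappa)+\frac{8m^2\Gamma}{n_0c_j}-c_j(\Lambda-1)\\
&\le\frac{m\tau}4+7c_j\kappa+\frac{224\,m\kappa\Gamma}{n_0\tau}\ \le\ m\tau.
\end{aligned}$$

This is a contradiction.

**Step 4: Level 0 does not exhaust its budget.** Consider a round in which no level $j\ge1$ fires. By (2) and (c),

$$|(P-\hat\nu)f-e_0|\le(J+1)\tau=\alpha/8.\tag{5}$$

If level 0 fires with sign $\xi$, then $\xi(P-\hat\nu)f>\alpha/8$. By Hoeffding's lemma, $\mathrm{KL}(P\|\hat\nu)$ then changes by

$$-\frac\alpha8\,\xi Pf+\log\int e^{\alpha\xi f/8}d\hat\nu\ \le\ -\frac\alpha8\,\xi(P-\hat\nu)f+\frac{\alpha^2}{128}\ <\ -\frac{\alpha^2}{128}.$$

This divergence starts at most $\kappa$ and stays nonnegative. So level 0 fires fewer than $128\kappa/\alpha^2\le m_0$ times. The algorithm therefore never aborts, and it completes every stage.

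**Step 5: Outputs are accurate.** In a round without a firing, (5) gives $|(P-\hat\nu)f|\le3\alpha/8$. A segment ending in an output consists of $H$ such rounds. By (d), its output satisfies

$$\|V_P(\theta)-V_{\hat\nu}(\theta)\|=\|(P-\hat\nu)g(\theta;\cdot)\|\le\alpha.\qquad∎$$

## B Proof of the Lower Bound

We build many disjoint tubes in parameter space. The population field is small only near the end of one of them. A sample also shows decoy tubes, and it erases some layers in which the tubes are shuffled. If a layer is erased in every sample, the true tube cannot be distinguished from decoys that appear in every sample.

We work at unit scale until B.4. All implicit constants are absolute, and derivatives are measured in operator norm.

### B.1 The Tubes

Write $\theta=(x,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Split $y$ into four blocks of dimension $m=\lfloor(d-2)/4\rfloor\ge2$. Any leftover coordinates are zero along the curves below. Let $r$ exceed a large constant, and put $M=\lfloor r^{m/4}\rfloor$.

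**Codewords.** In the ball of radius $r$ in $\mathbb R^m$, take a maximal 3-separated set containing $0$. Balls of radius 3 around its points cover the large ball. So it has at least $(r/3)^m$ points, and joining points at distance at most 6 gives a connected graph.

The cube of a finite connected graph has a Hamiltonian path between any two vertices [14]. We can therefore list the points as $a_0=0,a_1,\dots$ with $\|a_{i+1}-a_i\|\le18$.

**The track.** Fix a smooth unit-speed curve $Z(t)$ in the $(x,z)$-plane. It equals $(0,t)$ for $t\le2$ and then stays in $\{z\ge2\}$. From some time $t_0>2$ onward it runs repeatedly around a circle. Let $N(t)$ be its unit normal, equal to $(1,0)$ on the vertical part.

Choose the curve wide enough that $(t,v)\mapsto Z(t)+vN(t)$, for $|v|\le1$, is a local diffeomorphism and is injective up to the middle of the first lap. We use $(M+2)\lceil r\rceil$ laps, which is fewer than the number of codewords. Group them into *layers* $0,\dots,M+1$ of $\lceil r\rceil$ laps each.

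**Addresses.** Given permutations $\omega_1,\dots,\omega_M$ of $\{0,\dots,M-1\}$, with $\omega_0$ the identity, define an address $y_l(t)$ for each *lane* $l\in\{0,\dots,M-1\}$.

- The first two blocks count laps. They start at $(0,0)$. During the first half of lap $i\ge0$ they move from $(a_i,a_i)$ to $(a_{i+1},a_{i+1})$.
- The last two blocks start at $(a_l,a_l)$. During the middle third of layer $j\in\{1,\dots,M\}$, both move from $a_{\omega_{j-1}(l)}$ to $a_{\omega_j(l)}$.

Within each pair, the blocks move one at a time along straight segments. The smooth schedules are common to all laps and lanes. The first three derivatives of $y_l$ are then $O(1)$.

Tube $l$ consists of the points

$$\big(Z(t)+vN(t),\ y_l(t)+w\big),\qquad t>-3,\quad|v|<1,\quad\|w\|<1.$$

These tubes are embedded and disjoint. Indeed, distinct lanes at the same time differ by at least 3 in a stationary lane block. Distinct times over the same planar point differ by at least 3 in a counter block. Thus $(t,v,w)$ are smooth coordinates on each tube.

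Let $E_i$ be the part in layer $M+1$ of the tube whose last two blocks equal $(a_i,a_i)$ there. The sets $E_i$ are disjoint and do not depend on $\omega$.

### B.2 A Field That Is Small Only at the End

Fix a smooth function $\varrho$ equal to 1 on $[0,1/8]$ and 0 on $[1/4,\infty)$, with $\varrho'<0$ in between. Fix a smooth nondecreasing function $A$ with $A=0$ on $(-\infty,-2]$ and $A'=2$ on $[-1,\infty)$.

A *mask* is a smooth function $\mu_l(t)\in[0,1]$ with $O(1)$ derivatives. It vanishes near the end of layer $M+1$, and for $l\ne0$ also before layer 0. On tube $l$ put

$$\psi=\mu_l(t)A(z)\varrho(|v|)\varrho(\|w\|),\qquad B=\mu_l(t)\varrho(|v|/2)\varrho(\|w\|/2)(v-x).$$

Set both functions to zero outside the tubes. They are smooth, and they are $O(1)$ together with their first three derivatives. For a small constant $c_1>0$, define

$$U=\sqrt{1+z^2}+c_1\sqrt{1+\|y\|^2},\qquad W=\big(x+B,\ \partial_z(U-\psi),\ \nabla_y(U-\psi)\big).$$

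Let $\iota(t)$ equal 1 before layer $M+1$ and fade to zero within it. Let $W^\circ$ be the field for $\mu_0=\iota$ and $\mu_l=0$ for $l\ne0$.

**Lemma B.1.** *For suitable constants $c_0,c_1>0$, we have $\|W^\circ\|\ge c_0$ outside $E_{\omega_M(0)}$.*

*Proof.* Call the part of tube 0 with $|v|,\|w\|<1/4$ the *core*. Fix a point outside $E_{\omega_M(0)}$.

*Case 1: outside the core.* Here $\nabla\psi=0$. If $|z|\ge1/8$ or $\|y\|\ge1/8$, then $\|\nabla U\|\ge c_1/9$. Otherwise $|x|\ge1/4$, since the point is not in the core. Also $B=0$, because tube points with $z<1$ have $v=x$. So the first component has magnitude at least $1/4$.

*Case 2: in the core, with $|v|\ge1/8$.* The first component equals $v$.

*Case 3: in the core, with $|v|<1/8$ and $t\le2$.* Here $w=y$, and both $\nabla_yU$ and $-\nabla_y\psi$ are nonnegative multiples of $y$. If $\|y\|\ge1/8$, their sum has norm at least $c_1/9$. Otherwise the second component is $z/\sqrt{1+z^2}-A'(z)\le-1/\sqrt2$.

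*Case 4: in the core, with $|v|<1/8$ and $t>2$.* Here $z\ge1$ and $A(z)\ge4$. Put $D=A(z)|\varrho'(\|w\|)|$. Then

$$\partial_z(U-\psi)=\frac z{\sqrt{1+z^2}}-2\varrho(\|w\|)+O(D),\qquad\|\nabla_y(U-\psi)\|\ge D-c_1.$$

If $\varrho(\|w\|)\in[1/4,3/4]$, then $D$ is bounded below by a positive constant. Otherwise $|z/\sqrt{1+z^2}-2\varrho(\|w\|)|\ge1/5$. Hence there is a constant $c_2\in(0,1]$, independent of $c_1$, such that either $|\partial_z(U-\psi)|\ge1/10$ or $D\ge c_2$.

Take $c_1=c_2/2$ and $c_0=c_1/9$. ∎

### B.3 Samples Do Not Reveal the End

Fix a small constant $p_0>0$. Let $\iota_0=\iota$. For $l\ne0$, let $\iota_l$ be $\iota$ multiplied by a fixed function that rises from 0 to 1 within layer 0. Let $b_j(t)\in[0,1]$ be supported in layer $j$ and equal to 1 on its middle third.

An *informative draw* is the pair of functions $(\psi,B)$ obtained from the masks

$$\mu_l(t)=X_l\,\iota_l(t)\prod_{j=1}^M\big(1-Y_jb_j(t)\big).$$

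Here $X_0=1$, and all other $X_l$ and all $Y_j$ are independent Bernoulli$(p_0)$ variables. Lane $l$ is *shown* if $X_l=1$, and layer $j$ is *erased* if $Y_j=1$.

A sample from $P_\omega$ is an informative draw divided by $\rho$ with probability $\rho$, and is $(0,0)$ otherwise. It consists only of the two functions, without lane names.

The field $W$ is affine in the masks. The mean masks differ from those of $W^\circ$ by $O(p_0)$, as do their derivatives. Since the tubes are disjoint, choosing $p_0$ small gives

$$\sup_\theta\|\mathbb E_{P_\omega}W-W^\circ\|\le c_0/4.\tag{6}$$

**Lemma B.2.** *Let $\omega_1,\dots,\omega_M$ be independent and uniform. Any estimator $\hat\theta$ based on $n$ samples from $P_\omega$ satisfies*

$$\Pr\big(\hat\theta\in E_{\omega_M(0)}\big)\le2e^{n\rho/p_0}/M.$$

*Proof.* Condition on which samples are informative and on all their variables $X_l,Y_j$. These are independent of $\omega$. Let $I$ be the set of lanes shown in every informative sample. Suppose some layer $j$ is erased in every informative sample.

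For $l\in I$, replace $\omega_i$ by $\omega_i\circ(0\ l)$ for all $i\ge j$. This preserves the law of $\omega$. It also leaves every sample unchanged:

- Before the middle third of layer $j$, no address changes.
- Within that middle third, all masks vanish.
- After it, lanes $0$ and $l$ exchange addresses and have equal masks.

Hence the events $\{\hat\theta\in E_{\omega_M(l)}\}$, for $l\in I$, have equal conditional probability. They are disjoint, so each has probability at most $1/|I|$.

Now condition only on the number $n'$ of informative samples, and put $q=p_0^{n'}$. The probability that no layer is erased in all of them is $(1-q)^M\le1/(Mq)$. Also $|I|-1$ is Binomial$(M-1,q)$, which gives $\mathbb E[1/|I|]\le1/(Mq)$. Finally, $\mathbb E\,p_0^{-n'}=(1-\rho+\rho/p_0)^n\le e^{n\rho/p_0}$. ∎

### B.4 Proof of Theorem 4.1

**Step 1: Realizing the field with scalar feedback.** Choose a constant $X$ such that $|x|\le X/2$ on all tubes. Choose a smooth $s(x)\in[-3/4,3/4]$ with bounded derivatives that equals $x/X$ for $|x|\le X/2$.

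An example is a pair $(\psi,B)$, taken from the finitely many possible samples, together with a label $\xi\in\{\pm1\}$. Under $P_\omega$ the label is always $+1$. Changing the pair has infinite cost. Keeping the pair and moving to label $\xi$ costs

$$\epsilon\log\frac2{1+\xi s(x)}\ \ge0.$$

With $\chi=B+\partial_x\psi$, define

$$\ell_0=x^2/2+U,\qquad\ell\big(\theta,(\psi,B,\xi)\big)=-\psi+(x-\xi X)\chi.$$

For uniform $\nu$, the mean label under $\gamma_\theta(\cdot\mid p)$ is $\tanh\big(\operatorname{artanh}s-X\chi/(\lambda\epsilon)\big)$. As $\lambda\to\infty$, it tends to $s$ in $C^1$, uniformly over examples. Since $Xs=x$ on the support of $\chi$,

$$g\ \longrightarrow\ -\nabla\psi+\chi\nabla x+(x-Xs)\nabla\chi=\big(B,\,-\partial_z\psi,\,-\nabla_y\psi\big).$$

Thus $\nabla\ell_0+g\to W$. Fix $\lambda$ so that the $C^1$ error is at most $c_0/4$. By (6) and Lemma B.1, $\|V_{P_\omega}\|\ge c_0/2$ outside $E_{\omega_M(0)}$.

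The field $V_{P_\omega}$ is $O(1)$-Lipschitz. The loss gradient is $O(1/\rho)$ on informative samples and zero on the others, so $\mathbb E\|g\|^2=O(1/\rho)$. All tubes lie in the ball of radius $3r$. Outside that ball, $V_\mu=\nabla\ell_0$ points outward for every $\mu$.

**Step 2: Rescaling.** Put $a=4\alpha/c_0$ and $b=C_1a/L$ for a large constant $C_1$. Replace $\theta$ by $\theta/b$ in the losses and the cost, and multiply the losses and $\lambda$ by $ab$. The new field is $aV(\theta/b)$.

It is $L$-Lipschitz and has norm at least $2\alpha$ outside $bE_{\omega_M(0)}$. Taking $r=R/(3b)$, a constant multiple of $LR/\alpha$, gives items 1 and 2. For $LR/\alpha$ large, $\log(M/2)\ge c\,d\log(LR/\alpha)$. Lemma B.2 then gives item 3. ∎

### B.5 Proof of Corollary 4.2

For the lower bound, take $\rho=C\alpha^2/\sigma^2$ in Theorem 4.1.

For the upper bound, take an $\alpha/(4L)$-net of the ball of radius $R$ with at most $(1+8LR/\alpha)^d$ points. Median-of-means estimates a Euclidean mean of variance $\sigma^2$ within $\alpha/4$, with failure probability $\beta'$, from $O(\sigma^2\alpha^{-2}\log(1/\beta'))$ samples [12].

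Apply it at every net point using the same samples, and take a union bound. Return the point whose estimated field is smallest. Some net point has residual at most $\alpha/4$, so the returned point has residual at most $3\alpha/4$. ∎
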